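# Value set iteration for zero-sum Markov games with optimal dependence on the discount factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value set iteration (VSI) solves a discounted zero-sum Markov game with the help of a sequence of policy sets, whose choice was left open by Chang (2017). For $n$ states and horizon $H=1/(1-\gamma)$, we select one policy per iteration so that VSI reaches relative accuracy $\epsilon$, in both value and policy, within $O(n(\log(n/\epsilon)+\log\log H))$ iterations, whatever the action sets. The selection sees the game only through one extra application of Shapley's operator per iteration. Earlier bounds were at least logarithmic in $H$ or of high degree in $n$. We also prove a lower bound for all deterministic methods built on greedy policies. For long horizons it matches the upper bound up to a constant factor and an additive $O(n\log n)$. The selection itself takes time exponential in $n$.

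*Keywords:* Two-person zero-sum Markov game; Value set iteration; Discount factor; Iteration complexity

## 1. Introduction

Let $M=(X,A,B,P,C)$ be a two-person zero-sum Markov game (MG) with $n=|X|$ states. At state $x$ the minimizer and the maximizer simultaneously draw actions $a$ and $b$ from finite sets $A(x)$ and $B(x)$. The minimizer pays $c(x,a,b)$, and the next state has distribution $p(\cdot|x,a,b)$. For mixed actions $f$ and $g$, write $C(x,f,g)$ for the expected cost and $P_x^{fg}$ for the distribution of the next state. Costs are discounted by $\gamma\in(0,1)$. Put
$$\lambda=1-\gamma,\qquad H=1/\lambda,\qquad C_{\max}=H\max_{x,a,b}|c(x,a,b)|,$$
and assume $C_{\max}>0$. Inequalities between functions are pointwise, and $\|\cdot\|$ is the maximum norm.

For $u\in\mathbb R^X$ and a stationary randomized policy $\pi$ of the minimizer, let
$$L(u)(x)=\min_f\max_g\big(C(x,f,g)+\gamma P_x^{fg}\cdot u\big),$$
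and let $L_\pi(u)(x)$ be the same expression with $f=\pi(x)$. Both operators are monotone, and adding a constant $t$ to $u$ adds $\gamma t$ to the image. Their unique fixed points are the equilibrium value function $V^*$ and the cost $V^\pi\ge V^*$ of $\pi$ against a best reply.

A policy $\pi$ is *greedy* at $u$ if $L_\pi(u)=L(u)$. A function $V$ has *accuracy* $\epsilon$ if $\|V-V^*\|\le\epsilon C_{\max}$, and a policy $\pi$ has accuracy $\epsilon$ if $V^\pi$ does.

Value iteration (VI) (Shapley, 1953) reaches accuracy $\epsilon$ in $O(H\log(1/\epsilon))$ iterations. The guarantees for policy iteration (PI) (Rao, Chandrasekaran, & Nair, 1973) and its safeguarded Newton variant (Badger, Huang, & Petrik, 2025) also have rate $\gamma$. Chang (2017) introduced value set iteration (VSI),
$$V_{k+1}=T(V_k,\Delta_k):=L\Big(\min\Big\{V_k,\min_{\pi\in\Delta_k}V^\pi\Big\}\Big),$$
where each $\Delta_k$ is a finite set of policies. Theorems 2–4 of that paper bound the error by $2\gamma^kC_{\max}/(1-\gamma)$ and by the error of the pointwise best policy supplied. The aim was to escape the dependence on $H$. Which sets $\Delta_k$ achieve this, and at what rate, was left open.

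The question needs a restriction on how $\Delta_k$ is obtained, since otherwise $\Delta_0$ could contain an optimal policy. We allow access to the game through *probes*. A probe at $u$ solves the $n$ stage games and returns $L(u)$ and a greedy policy. This is the basic operation of VI, PI and VSI.

Recent results can be compared by their number of probes.

- Chen, Li, and Yannakakis (2025) find approximate fixed points of arbitrary max-norm contractions. Their method gives accuracy $\epsilon$ with $O(n\log(H/\epsilon))$ probes and exponential work between probes.
- The extremal-price search of OpenAI (2026), as presented by Lu, Xiao, and Fang (2026), runs in polynomial time with $O(n^{60}\log(nH/\epsilon))$ probes. Comin (2026) lowers the exponent to $38.5$ and reports further speedups by Hajiaghayi and Mittal.
- Asadi, Chatterjee, Ibsen-Jensen, and Totzke (2026) adapt that search so that it is polynomial in $n$, $\log(1/\epsilon)$ and $\log\log H$. The degree in $n$ is high, and they obtain values but not policies.

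A lower bound of order $n\log(1/\epsilon)/\log n$ is known for general nonexpansive maps and small $\epsilon$ (arXiv:2612.31196). It does not address the horizon of an MG.

This note gives a choice of $\{\Delta_k\}$ for which VSI needs
$$O\big(n(\log(n/\epsilon)+\log\log H)\big)$$
iterations of two probes each, and also returns a policy (Theorem 2). For a given relative accuracy, this improves the horizon dependence of Chen et al. exponentially while remaining nearly linear in $n$. We then show that, for long horizons, $\Omega(n(\log(1/\epsilon)+\log\log H))$ iterations are necessary (Theorems 3 and 4). The dependence on $\gamma$ can therefore be reduced to $n\log\log H$ and no further.

Several ingredients are borrowed. Strict bounds on the value go back to Everett (1957). Obtaining short ones by rounding the gaps between values is due to Asadi and Chatterjee (2026) and Asadi et al. (2026), and Lemma 1 is a counting version of their construction. Our probes follow the halving idea of Chen et al. (2025), in the weighted form (Littlestone & Warmuth, 1994) used in the market step of OpenAI (2026). The operator (4) resembles the minimax representations of Akian, Gaubert, and Hochart (2018), and the lower bound uses pointer chasing (Papadimitriou & Sipser, 1984). The new results are the nearly linear iteration bound, the extraction of a policy without further probes, and the lower bound.

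## 2. Value set iteration with probing

In this section we change variables by $u=C_{\max}(2y-1)$. Then $L$ becomes
$$S(y)(x)=\min_f\max_g\big(\lambda\tilde C(x,f,g)+\gamma P_x^{fg}\cdot y\big),$$
where $\tilde C=\frac12\big(1+C/\max|c|\big)\in[0,1]$. Likewise, $L_\pi$ becomes $S_\pi$. We call *normalized* any operator of this form, for any finite action sets, any transitions and any costs $\tilde C\in[0,1]$. Its fixed point lies in $[0,1]^X$.

A box $Q=[y^-,y^+]\subset\mathbb R^X$ is *valid* for $S$ if $S(y^-)>y^-$ and $S(y^+)<y^+$ at every state. Iterating $S$ shows that a valid box contains the fixed point. The next lemma provides one small family of boxes that serves all games.

**Lemma 1.** *Let $0<\delta\le1/28$. There is a family $\mathcal Q$ of boxes, depending only on $X$, $\gamma$ and $\delta$, such that:*

1. *$|\mathcal Q|\le\big(3n^2\delta^{-1}\ln(nH/\delta)\big)^n$.*
2. *Every side of every box in $\mathcal Q$ has length at most $7\delta$.*
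3. *Every normalized operator has a valid box in $\mathcal Q$.*

**Proof.** Put $\eta=\delta/n$ and $\rho=\lambda\eta$. Let $\Gamma$ consist of $0$ and the integer powers of $1+\eta$ in $[\rho/(1+\eta),1]$. Then
$$|\Gamma|\le3+2\eta^{-1}\ln(1/\rho)\le3\eta^{-1}\ln(1/\rho).$$
For each enumeration $x_1,\dots,x_n$ of $X$ and each $e\in\Gamma^n$, define
$$y^-(x_j)=\sum_{i\le j}(1+\eta)^{i-n}e_i-\delta,\qquad y^+(x_j)=\sum_{i\le j}(1+\eta)^{n+1-i}e_i+2\delta.\tag{1}$$
Let $\mathcal Q$ consist of those boxes (1) with $y^+-y^-\le7\delta$. There are at most $n!\,|\Gamma|^n$ of them, which proves parts (1) and (2).

For part (3), let $S$ be normalized with fixed point $v$. Enumerate $X$ so that $t_j=v(x_j)$ is nondecreasing, and put $t_0=0$ and $d_j=t_j-t_{j-1}$. If $d_j\ge\rho$, let $e_j$ be the largest element of $\Gamma$ not exceeding $d_j$, and put $r_j=e_j/d_j$. Otherwise put $e_j=0$ and $r_j=1$. In both cases $(1+\eta)^{-1}\le r_j\le1$.

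Define continuous piecewise linear functions $\psi^-$ and $\psi^+$ on $[0,1]$ with $\psi^\pm(0)=0$. On $[t_{j-1},t_j]$ their slopes are $(1+\eta)^{j-n}r_j$ and $(1+\eta)^{n+1-j}r_j$, respectively. On $[t_n,1]$ both slopes are $1$.

The slopes of $\psi^-$ are nondecreasing and lie in $[1-\delta,1]$. Those of $\psi^+$ are nonincreasing and lie in $[1,1+2\delta]$. So both functions are increasing, $\psi^-$ is convex, $\psi^+$ is concave, and
$$(1-\delta)t\le\psi^-(t)\le t\le\psi^+(t)\le(1+2\delta)t.\tag{2}$$

Write $v^\pm=\psi^\pm\circ v$. Fix $x$, and let $g$ be optimal for the maximizer in the stage game at $v$. For every $f$, (2) and Jensen's inequality give
$$\lambda\tilde C(x,f,g)+\gamma P_x^{fg}\cdot v^-\ge\psi^-\big(\lambda\tilde C(x,f,g)+\gamma P_x^{fg}\cdot v\big)\ge v^-(x).$$
Hence $S(v^-)\ge v^-$. The same argument with an optimal action of the minimizer and the concavity of $\psi^+$ gives $S(v^+)\le v^+$.

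The gaps that were replaced by zero have total length less than $n\rho=\lambda\delta$. Therefore the box (1) satisfies
$$v^--(1+\lambda)\delta<y^-\le v^--\delta,\qquad v^++2\gamma\delta<y^+\le v^++2\delta.\tag{3}$$
Since $\gamma(1+\lambda)<1$, we obtain
$$S(y^-)\ge v^--\gamma(1+\lambda)\delta>y^-,\qquad S(y^+)\le v^++2\gamma\delta<y^+.$$
Finally, (2) and (3) give $y^+-y^-\le7\delta$, so this valid box belongs to $\mathcal Q$. ∎

Two more objects are needed. The first selects the probes. For a box $Q=[y^-,y^+]$, let
$$D_Q(y)=\max\Big\{0,\ \max_x\big(y^-(x)-y(x)\big),\ \max_x\big(y(x)-y^+(x)\big)\Big\}$$
be the distance from $y$ to $Q$. For $s\in\{-1,1\}^X$, the one-sided directional derivative $D_Q'(y;s)$ is the largest slope along $s$ among the affine pieces attaining this maximum. It lies in $\{-1,0,1\}$.

The second object turns probes into a policy. In a *menu game*, each state has finitely many finite menus of (cost, distribution) pairs. The minimizer picks a menu and the maximizer picks one of its entries. This is an MG in which a pure action of the maximizer specifies one entry of every menu. Its operator is a minimum over menus of a maximum over entries.

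Suppose that probes at $y_0,\dots,y_k$ have returned greedy policies $\pi_0,\dots,\pi_k$. Let $Z_i(x)$ be the polytope of pairs $(c,p)$, with $c\in[0,1]$ and $p$ a distribution on $X$, such that $\lambda c+\gamma p\cdot y_i\le S(y_i)(x)$. It contains the cost and the transition of $\pi_i(x)$ against every $b\in B(x)$. Define
$$\hat S_k(y)(x)=\min_{i\le k}\ \max_{(c,p)\in Z_i(x)}(\lambda c+\gamma p\cdot y).\tag{4}$$
Taking the vertex sets of the polytopes as menus shows that $\hat S_k$ is normalized. Let $\hat v_k$ be its fixed point, let $i(x)$ attain the minimum in (4) at $y=\hat v_k$, and set
$$\hat\pi_k(x)=\pi_{i(x)}(x).\tag{5}$$
Thus $\hat\pi_k$ switches state by state among the greedy policies, by a rule computed from the points $y_i$ and the values $S(y_i)$ alone.

**VSI with Probing (VSI-P)**

1. **Initialization:** Given $\epsilon\in(0,1]$, take $\mathcal Q$ from Lemma 1 with $\delta=\epsilon/28$. Set $K=\lfloor2\log_2|\mathcal Q|\rfloor+1$, $V_0\equiv C_{\max}$, and $\mu_0(Q)=1$ for all $Q\in\mathcal Q$.
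2. **Loop:** For $k=0,\dots,K-1$:
   - 2.1 Choose $y_k\in\mathbb R^X$ minimizing $\sum_Q\mu_k(Q)D_Q(y)$, which is a linear program. Probe at $y_k$ to get $S(y_k)$ and $\pi_k$.
   - 2.2 Let $s_k(x)=1$ if $S(y_k)(x)>y_k(x)$, and $s_k(x)=-1$ otherwise. Set $\mu_{k+1}(Q)=\mu_k(Q)\big(1-D_Q'(y_k;s_k)\big)$.
   - 2.3 Let $\Delta_k=\{\hat\pi_k\}\cup\Psi_k$, where $\Psi_k$ is any finite, possibly empty, set of policies. Set $V_{k+1}=T(V_k,\Delta_k)$.

Part (1) below shows that VSI-P keeps Chang's comparisons with VI and with the supplied policies. Parts (2) and (3) give the new bound.

**Theorem 2.** *Let $\{U_k\}$ be generated by VI from $U_0=V_0$. For every MG and every $\{\Psi_k\}$, VSI-P satisfies the following:*

1. *$V^*\le V_{k+1}\le\min\{U_{k+1},V^\pi\}$ for all $k<K$ and $\pi\in\Delta_0\cup\dots\cup\Delta_k$. In particular, $\|V_k-V^*\|\le2\gamma^kC_{\max}$.*
2. *The number of iterations is*
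$$K\le1+2n\log_2\Big(\frac{84n^2}{\epsilon}\ln\frac{28nH}{\epsilon}\Big).$$
3. *Both $V_K$ and the policy $\hat\pi_{K-1}$ have accuracy $\epsilon$.*

**Proof.** For part (1), we have $V^*\le V_0$ and $V^*\le V^\pi$ for all $\pi$. Monotonicity and induction give $V^*\le V_k\le U_k$. If $\pi\in\Delta_k$ or $V_k\le V^\pi$, then $V_{k+1}\le L(V^\pi)\le L_\pi(V^\pi)=V^\pi$. The norm bound follows from $\|U_0-V^*\|\le2C_{\max}$.

Part (2) follows from Lemma 1(1).

For part (3), we first prove a claim. *Let $S'$ be a normalized operator that agrees with $S$ at $y_0,\dots,y_{K-1}$, and let $Q\in\mathcal Q$ be valid for $S'$. Then $y_k\notin Q$ for at most $\log_2|\mathcal Q|$ indices $k$.*

Since $y_k$ is a minimizer, the objective of step 2.1 has a nonnegative derivative along $s_k$. Hence the total weight never increases. The weights are nonnegative, so each is always at most $|\mathcal Q|$.

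Now write $Q=[y^-,y^+]$ and $D=D_Q(y_k)$. Suppose that the piece $y^-(x)-y_k(x)$ attains $D$. As $y_k\ge y^--D$ and $D\ge0$,
$$S(y_k)(x)=S'(y_k)(x)\ge S'(y^-)(x)-\gamma D>y^-(x)-D=y_k(x).$$
So $s_k(x)=1$, and this piece has slope $-1$ along $s_k$. Symmetrically, if $y_k(x)-y^+(x)$ attains $D$, then $s_k(x)=-1$ and the slope is again $-1$.

It follows that $D_Q'(y_k;s_k)$ equals $-1$ when $y_k\notin Q$ and $0$ when $y_k\in Q$. The weight of $Q$ doubles in the first case and is unchanged in the second. This proves the claim.

We drop the index $K-1$ from $\hat S$, $\hat v$ and $\hat\pi$. Because $Z_i(x)$ contains all outcomes of $\pi_i(x)$, for every $y$,
$$\max_{(c,p)\in Z_i(x)}(\lambda c+\gamma p\cdot y)\ge S_{\pi_i}(y)(x)\ge S(y)(x).\tag{6}$$
Thus $\hat S\ge S$. The definition of $Z_i(x)$ gives $\hat S(y_i)\le S(y_i)$, so $\hat S$ agrees with $S$ at every $y_i$.

By Lemma 1, $S$ and $\hat S$ have valid boxes $Q$ and $\hat Q$ in $\mathcal Q$. The claim applies to both, and $K>2\log_2|\mathcal Q|$, so some $y_k$ lies in $Q\cap\hat Q$. The fixed point $v$ of $S$ lies in $Q$, and $\hat v$ lies in $\hat Q$. Therefore $\hat v\le v+14\delta$.

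By (5) and (6), $S_{\hat\pi}(\hat v)\le\hat S(\hat v)=\hat v$. Iterating $S_{\hat\pi}$ shows that its fixed point is at most $\hat v$. In the original units,
$$V^{\hat\pi}\le V^*+28\delta C_{\max}=V^*+\epsilon C_{\max}.$$
Part (1) gives $V^*\le V_K\le V^{\hat\pi}$, which completes the proof. ∎

We remark that the extraction (5) is not tied to our choice of probes. Consider any deterministic rule that uses only the values $S(y_i)$ and attains accuracy $\epsilon$ for all normalized operators. It cannot distinguish $S$ from $\hat S$, so $\hat\pi$ has accuracy $2\epsilon$. Up to this factor of two, finding a policy needs no more probes than estimating the value.

## 3. A lower bound for value set iteration with greedy policies

A *method of width $w$* is deterministic, knows $X$, $A$, $B$, $\gamma$ and $C_{\max}$, and works in rounds. In each round it makes up to $w$ probes in parallel, at points that may depend arbitrarily on earlier replies.

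We also give the method extra information. With each greedy policy $\pi$ it receives the costs and transitions of $\pi(x)$ against every $b\in B(x)$. It can then evaluate, exactly and for free, every policy obtained by switching among or mixing the returned policies. Its output is a function or one such policy.

VI and PI have width one. A VSI iteration that builds $\Delta_k$ from the policies returned so far and up to $w$ new greedy policies, and then applies $T$, takes two rounds of width $w$. In particular, VSI-P with $\Psi_k=\emptyset$ takes $2K$ rounds of width one.

**Theorem 3.** *Let $n\ge4$ and $0<\epsilon\le1/8$, and suppose that*
$$J:=\frac{\ln(\epsilon H/n)}{16\epsilon}\ge4w+1.$$
*A method of width $w$ that attains accuracy $\epsilon$ on all $n$-state MGs with discount factor $\gamma$ needs, in the worst case, more than*
$$\frac{\lfloor n/4\rfloor\,\lfloor\log_{4w+1}J\rfloor}{2\lceil\log_2(2w)\rceil}\tag{7}$$
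*rounds. Here probes break ties by returning, at each state, the first optimal pure action whenever one exists.*

**Proof.** Put $N=\lfloor n/4\rfloor$, $R=\lfloor\log_{4w+1}J\rfloor$ and $h=\lceil\log_2(2w)\rceil$. Also put
$$q_0=\lambda n/\epsilon,\qquad \alpha_t=4\epsilon-2\epsilon t/N\quad(1\le t\le N).$$
Then $q_0<1$ and $2\epsilon\le\alpha_t\le1/2$, and
$$\ln\frac{1+\alpha_t}{1-\alpha_t}\le4\alpha_t\le16\epsilon.\tag{8}$$
We construct menu games with $N$ levels. Each level hides one bit behind a search for a transition probability, and the earlier bits determine which search is the relevant one.

*Hidden data.* A *node* of level $t\le N$ is a binary word $\omega$ of length $t-1$. It carries a *pointer* $j_\omega\in\{0,1\}$ and nested intervals
$$[q_0,1]=I_0\supset I_1\supset\dots\supset I_R,\qquad I_r=[a_r,b_r],$$
whose dependence on $\omega$ we suppress. Each $I_r$ is one of the $4w+1$ closed pieces of equal logarithmic length into which $I_{r-1}$ divides. Since $\ln(1/q_0)=16\epsilon J$,
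$$\ln(b_r/a_r)\ge16\epsilon\qquad(r\le R).\tag{9}$$
The *true path* starts at the empty word and repeatedly appends the pointer of the node it has reached.

*The games.* The states are the triples $(t,j,\sigma)$ with $1\le t\le N$, $j\in\{0,1\}$ and $\sigma\in\{-1,1\}$. The remaining $n-4N$ states are absorbing and have cost zero. At $x=(t,j,\sigma)$ we use the following entries.

- $s^+$ and $s^-$ cost $\alpha_t$ and $-\alpha_t$, respectively, and stay at $x$.
- $m(q)$ costs $\sigma$, moves to $(t,j,-\sigma)$ with probability $q$, and otherwise stays at $x$.
- $g_{\tau,i}$, for $\tau<t$ and $i\in\{0,1\}$, costs $0$ and moves to $(\tau,i,1)$.

The first menus at $x$ are $\{g_{\tau,0},g_{\tau,1}\}$ for $\tau<t$. For each node $\omega$ of level $t$, let $E_\omega=\{g_{\tau,1-\omega_\tau}:\tau<t\}$. That node then contributes, in this order, the menus
$$E_\omega\cup\{s^+\},\qquad E_\omega\cup\{s^-,m(a_r),m(b_r)\}\ \ (r=1,\dots,R),\qquad E_\omega\cup\{s^-,m(q^*)\}.\tag{10}$$
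To define $q^*$, let $\chi=1$ if $j=j_\omega$ and $\chi=-1$ otherwise. Then $q^*=a_R$ if $\sigma=\chi$, and $q^*=b_R$ if $\sigma=-\chi$. All these games have the same action sets, and $C_{\max}=H$.

*Replies to a probe.* In this proof we write $y=\lambda u$. The *worth* of an entry $(c,p)$ is $\lambda c+\gamma p\cdot y$, and the worth of a menu is that of its largest entry. With
$$\theta=\gamma\big(y(t,j,1)-y(t,j,-1)\big)/\lambda,$$
the worths of $s^\pm$ and $m(q)$ are
$$\gamma y(x)\pm\lambda\alpha_t\qquad\text{and}\qquad\gamma y(x)+\lambda\sigma(1-q\theta).\tag{11}$$

Let $\omega(y)$ be the word whose $\tau$th letter is the index $i$ maximizing $y(\tau,i,1)$, with $0$ chosen in a tie. The probe *visits* the nodes that are prefixes of $\omega(y)$.

If a node $\omega$ is not visited, then $E_\omega$ contains the larger of $g_{\tau,0}$ and $g_{\tau,1}$ for some $\tau$. None of its menus is then the first optimal one. Also, the worth of $m(q)$ is affine in $q$, so the middle menus in (10) are worth at least as much as the last. Hence
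$$\lambda L(u)(x)=\min\Big\{G^+,\ \max\big\{G^-,\ \gamma y(x)+\lambda[\sigma(1-q^*\theta)]_t\big\}\Big\}.\tag{12}$$
Here $q^*$ belongs to the visited node of level $t$, the bracket $[\cdot]_t$ is projection onto $[-\alpha_t,\alpha_t]$, and
$$G^+=\min_{\tau<t}\max_i\gamma y(\tau,i,1),\qquad G^-=\max_{\tau<t}\min_i\gamma y(\tau,i,1).$$
For $t=1$ we set $G^\pm=\pm\infty$.

Say that the interval $I_r$ of the visited node, with $r\ge1$, *avoids* $\theta$ if $|1-q\theta|\ge\alpha_t$ for all $q\in I_r$. By (11) and continuity, one of two cases then holds. Either $m(q)$ is worth at least $s^+$ for all $q\in I_r$, or it is worth at most $s^-$ for all $q\in I_r$.

In the first case, the first menu in (10) is optimal among the menus of that node. In the second case, the $r$th middle menu is. Consequently, **if $I_r$ avoids $\theta$, the reply at $x$ depends on no hidden data other than $I_1,\dots,I_r$ of the visited node.**

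*The value function.* For each $t$ and $j$, take $\chi$, $a_R$ and $b_R$ from the level-$t$ node of the true path, and define
$$d_t=\frac{1+\alpha_t}{1+\gamma b_R/\lambda},\qquad y(t,j,\chi)=\chi\alpha_t,\qquad y(t,j,-\chi)=\chi(\alpha_t-d_t).\tag{13}$$
Put $y=0$ at the absorbing states. We verify that $y=\lambda V^*$.

Since $\lambda+\gamma b_R\ge b_R\ge q_0$, we have $0<d_t\le2\lambda/q_0\le\epsilon/N$. Thus $y$ visits the true path.

For both values of $j$ we have $\theta=\gamma d_t/\lambda$, so $b_R\theta=1+\alpha_t-d_t$. By (8) and (9), $a_R\theta\le1-\alpha_t$. These two facts give $[\sigma(1-q^*\theta)]_t=y(x)$ for both values of $\sigma$.

Next, $q_0<1$ implies $\lambda\le1/(4N)$. So for $\tau<t$,
$$\gamma(\alpha_\tau-d_\tau)\ge\alpha_\tau-4\epsilon\lambda-\epsilon/N\ge\alpha_t.$$
Hence $G^-\le-\alpha_t\le y(x)\le\alpha_t\le G^+$, and the right side of (12) equals $y(x)$, as required.

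In particular, $V^*(t,0,1)\ge2\epsilon H$ if the true node of level $t$ has pointer $0$, and $V^*(t,0,1)\le-\epsilon H$ if it has pointer $1$.

*The adversary.* We fix the hidden data while the method runs. The *count* of a node is the number of rounds in which it has been visited.

In the $r$th such round, with $r\le R$, the probes visiting the node produce at most $2w$ values of $\theta$. For each of them, the set $\{q>0:|1-q\theta|<\alpha_t\}$ is empty or, by (8), an open interval of logarithmic length at most $16\epsilon$. By (9) it meets at most two of the $4w+1$ pieces of $I_{r-1}$. We can therefore choose $I_r$ to avoid all these values, and answer without fixing the pointer. If a node is visited in more than $R$ rounds, we fix its pointer arbitrarily, unless it is already fixed, and answer accordingly.

We also maintain a *current* node, initially the empty word, with three properties:

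- its count is at most $R$;
- the pointers of its proper ancestors lead to it;
- no pointer in its subtree is fixed.

The count of a descendant never exceeds that of its ancestor. So these properties survive any round at whose start the current count is below $R$.

If a round is about to start with current count $R$, we first move the current node. At most $wR$ probes have visited it, and each visits exactly one of its $2^h\ge2w$ descendants $h$ levels down. One of these descendants therefore has count at most $R/2$. We fix the pointers leading to it and make it current.

The $i$th move occurs only after at least $iR/2$ completed rounds. During a run of at most $NR/(2h)$ rounds, this forces $ih<N$, so the required descendant always exists.

At the end of such a run, complete the hidden data in two ways that differ only in the pointer of the current node. Both games produce the same replies, and hence the same output. The current node lies on the true path in both, so their value functions differ by at least $3\epsilon H$ at some state.

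No function has accuracy $\epsilon$ in both games. A policy built from the returned actions has the same cost $V^\pi$ in both, so it fails as well. This proves (7). ∎

Theorems 2 and 3 together determine the best possible speed. Let $K^*$ be the least worst-case number of rounds in which a method of width $w$ attains accuracy $\epsilon$ on all $n$-state MGs with horizon $H$, whichever greedy policies are returned.

**Theorem 4.** *Fix $w\ge1$ and $d\ge1$. There are constants $c_1,c_2>0$ such that, for all sufficiently large $H$, all $4\le n\le H^{1/4}$ and all $H^{-d}\le\epsilon\le1/8$,*
$$c_1\,n\Big(\log\frac1\epsilon+\log\log H\Big)\le K^*\le c_2\,n\Big(\log\frac n\epsilon+\log\log H\Big).$$
*VSI-P achieves the upper bound. It is optimal up to a constant factor whenever, in addition, $n\le(\epsilon^{-1}\ln H)^d$.*

**Proof.** The upper bound is Theorem 2. For the lower bound, apply Theorem 3 with the weaker accuracy $\epsilon'=\max\{\epsilon,H^{-1/4}\}$, which is at most $1/8$ for large $H$. Then $\epsilon'H/n\ge H^{1/2}$, so
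$$J\ge\frac{\ln H}{32\epsilon'},\qquad\log\frac1{\epsilon'}\ge\frac1{4d}\log\frac1\epsilon.$$
For large $H$, (7) is therefore of the stated order. Under the last hypothesis, the term $\log n$ in the upper bound is absorbed by the other two. ∎

## 4. Concluding remark

With the choice of $\{\Delta_k\}$ given here, the horizon costs VSI only $\Theta(n\log\log H)$ iterations. By (7), computing $w$ greedy policies in parallel can save at most a factor of order $\log^2(2w)$ when the horizon is long.

The gain concerns accuracy relative to $C_{\max}$. A fixed absolute error with unit costs corresponds to $\epsilon$ of order $1/H$. There our upper bound has the same order, $n\log H$, as that of Chen et al. (2025), and Theorem 4 shows that this order is optimal.

Like Chang's results, ours count iterations and not running time. Step 2.1 does not involve the action sets, but its linear program has size exponential in $n$. For explicitly given games, VSI-P therefore does not improve on the polynomial running times cited in Section 1. Whether a nearly linear number of probes can be selected in polynomial time remains open, as does the additive gap of $O(n\log n)$ in Theorem 4. Finally, the lower bound uses large action sets. It does not cover randomized methods, or methods that evaluate policies not built from greedy ones.
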